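# Optimal convergence rates of projection algorithms for signal recovery under a restricted condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far inertia can accelerate the recovery of a signal in a convex set from exact linear measurements. The sensing matrix is arbitrary, and complexity is measured only by a known bound $\kappa$ on its condition number along the feasible directions at the signal. For general convex sets, acceleration is impossible: the optimal dimension-free convergence factor of deterministic first-order methods is $(\kappa-1)/(\kappa+1)$. For a signal of known sparsity on the boundary of an $\ell_1$ ball, the optimal factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In that case the worst-case number of operator evaluations for relative error $\varepsilon\le1/3$ is $\Theta(\kappa+\sqrt\kappa\ln(1/\varepsilon))$ when $\kappa\ge2$. The upper bounds depend neither on the dimension nor on the magnitudes of the nonzero entries. For a $k$-sparse signal and $m$ Gaussian measurements, at any fixed margin above the phase transition, a factor arbitrarily close to $\sqrt{k/m}$ is attained with high probability, as if the support were known.

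*2020 MSC:* 47J20, 90C25, 94A12

*Keywords:* Variational inequality problem; Double inertial method; Signal recovery; Linear convergence; Lower complexity bounds

## 1. Introduction

The purpose of this paper is to find the best possible speed of projection algorithms, with or without inertial terms, on the variational inequality of signal recovery. Let $\mathbb C\subset\mathbb R^n$ be closed and convex, let $a^\dagger\in\mathbb C$ be an unknown signal, and let $y=Sa^\dagger$ with $S\in\mathbb R^{m\times n}$. The problem is:

$$\text{Find } a\in\mathbb C \text{ such that } \langle\mathcal G(a),b-a\rangle\ge0\quad\forall b\in\mathbb C,\qquad \mathcal G(a):=S^\top(Sa-y). \tag{VI}$$

Its solutions are the points of $\mathbb C$ with $Sa=y$. In the main example, $m<n$, the signal is sparse, and $\mathbb C$ is the $\ell_1$ ball of radius $\|a^\dagger\|_1$.

Tan, Chen, Li and Ou [1] recently proposed four double inertial extragradient algorithms and tested them on this example, with a small amount of noise. Their work leaves two observations unexplained. First, the algorithms converge quickly, although the linear convergence theorems require strong pseudomonotonicity on the whole space, which fails whenever $m<n$. Second, inertia stops helping once the relaxation parameter is near its upper bound. In [1, Table 3], the first algorithm then needs 373 iterations without inertia and between 370 and 436 with it.

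The natural assumption when $m<n$ is

$$\nu\|a-a^\dagger\|^2\le\|S(a-a^\dagger)\|^2\le L\|a-a^\dagger\|^2,\qquad\forall a\in\mathbb C. \tag{1}$$

We call $\kappa:=L/\nu$ the *restricted condition number*. The middle term equals $\langle\mathcal G(a),a-a^\dagger\rangle$, so the left inequality is strong pseudomonotonicity at the solution only. For a polyhedron it holds with some $\nu>0$ exactly when $a^\dagger$ is the only solution. The constant $L$ can be far smaller than the Lipschitz constant $\|S\|^2$. However, (1) is not a Lipschitz bound between two iterates, which is what the usual analysis of inertia needs.

Earlier results avoid this difficulty in several ways. Agarwal, Negahban and Wainwright [2] prove linear convergence of projected gradients, and Lin and Xiao [3] obtain an accelerated rate, under two-sided bounds on larger sets of directions than those in (1). Restarted accelerated methods need only the lower bound, but their cost depends on $\|S\|$ [4,5]. Local rates hold after the support has been identified [6], at a time that depends on the signal.

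More is known for Gaussian matrices, where recovery undergoes a phase transition at a number $\delta$ of measurements [7]. Oymak, Recht and Soltanolkotabi [8] obtain a factor independent of $n$ when $m>4\delta$. Approximate message passing has factor $\sqrt{\delta/m}$ for all $m>\delta$ in the high-dimensional limit [9,10]. Table 1 compares the main guarantees.

**Table 1.** Guarantees for (VI). The factors in the rows for Algorithms 3.1 and 3.3 are approached arbitrarily closely.

| Method | Setting | Guarantee |
|---|---|---|
| Restarted acceleration [4] | (1) | $O(\Vert S\Vert\nu^{-1/2}\ln(1/\varepsilon))$ evaluations |
| Projected gradient [8] | Gaussian, $m>\delta$ | factor $1-0.3(\sqrt m-\sqrt\delta)^2/(m+n)$ |
| Message passing [9,10] | Gaussian, $m>\delta$, asymptotic | factor $\sqrt{\delta/m}$ |
| Algorithm 3.1 | (1) | factor $(\kappa-1)/(\kappa+1)$ |
| Algorithm 3.2 | (1), $\ell_1$ ball | $O(\kappa+\sqrt\kappa\ln(1/\varepsilon))$ evaluations |
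| Algorithm 3.3 | (1), $\ell_1$ ball | factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ |
| Algorithm 3.3 | Gaussian, $\ell_1$ ball, $\delta/m$ bounded away from 1 below | factor $\sqrt{k/m}$ |

This leads to the following question.

> *If only (1) is known about the matrix, can inertia improve the dependence on $\kappa$ to $\sqrt\kappa$, and what is the best rate that any method can reach?*

The answer depends on the feasible set. Our contributions are as follows. In (ii)–(iv), the radius of the ball is $\|a^\dagger\|_1$ and the sparsity $k$ is known.

(i) For general convex sets the answer is negative. No deterministic method has a dimension-free factor below $(\kappa-1)/(\kappa+1)$, even if it knows $\mathbb C$ completely. A relaxed projection step without inertia approaches this factor.

(ii) For the $\ell_1$ ball, a restarted double inertial method needs $O(\kappa+\sqrt\kappa\ln(1/\varepsilon))$ evaluations. Both terms are necessary in a deterministic dimension-free bound. Thus the unaccelerated cost $\kappa$ is paid once, and not once per digit of accuracy. The upper bound extends to low-rank matrices.

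(iii) For the $\ell_1$ ball, the optimal deterministic dimension-free factor is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the classical factor for positive definite linear systems.

(iv) For Gaussian matrices at a fixed margin above the phase transition, the same method approaches the factor $\sqrt{k/m}$ with high probability. Since $\delta\approx2k\ln(n/k)$ for $k\ll n$, this can be small even when $\sqrt{\delta/m}$ is close to 1.

Section 2 collects notation and two lemmas. Section 3 presents the algorithms, their convergence theorems and the lower bounds. Section 4 treats Gaussian measurements, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $r(a):=\|Sa-y\|$ for the residual. The vector $x_A$ agrees with $x$ on the index set $A$ and vanishes elsewhere. The projection onto a closed convex set $X$ is nonexpansive and satisfies

$$\langle w-\mathrm{Proj}_X(w),\,u-\mathrm{Proj}_X(w)\rangle\le0,\qquad\forall u\in X. \tag{2}$$

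**Definition 1.** An *evaluation* at $a\in\mathbb R^n$ returns $\mathcal G(a)$ and $r(a)$. A *method* knows $\mathbb C$, a starting point $u_0\in\mathbb C$ and the constants in the assumptions. It learns about $S$ and $y$ only through evaluations, and its other computations are unrestricted. An *$\varepsilon$-solution* is a point $a$ with $\|a-a^\dagger\|\le\varepsilon\|u_0-a^\dagger\|$.

**Definition 2.** A number $q\in(0,1)$ is *attainable* on a class of problems satisfying (1) if some deterministic method always finds an $\varepsilon$-solution, for every $\varepsilon\in(0,1)$, within

$$\frac{\ln(1/\varepsilon)}{\ln(1/q)}+T_0 \tag{3}$$

evaluations, where $T_0$ depends only on $\kappa$ and $q$. The *optimal factor* is the infimum of the attainable numbers.

**Lemma 1** (Gordon's comparison inequalities [11], with Gaussian concentration). *Let $S$ have independent $N(0,1/m)$ entries and let $W$ be a nonempty closed subset of the unit sphere. Put $w(W):=\mathbb E\sup_{x\in W}\langle g,x\rangle$, where $g$ is standard Gaussian. For $u>0$, with probability at least $1-2e^{-mu^2/2}$,*

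$$\big|\,\|Sx\|-1\,\big|\le w(W)/\sqrt m+u+1/m,\qquad\forall x\in W.$$

The next lemma is the reason why the cost $\kappa$ is paid only once. The Cauchy–Schwarz inequality bounds each term of its sum by $k$, and the lemma shows that the whole sum has the same order. A related count over the scales of a signal appears in Needell and Tropp [12].

**Lemma 2.** *Let $x$ have at most $k$ nonzero entries. Let $s_0,\dots,s_{N-1}>0$ satisfy $s_{j+1}\le s_j/2$, and let $A_j$ be index sets with $\|x_{A_j}\|\le s_j$. Then*

$$\sum_j\frac{\|x_{A_j}\|_1^2}{s_j^2}\le4k.$$

*Proof.* Let $B_l$ consist of the indices in the support of $x$ that belong to $A_l$ and to no later set. The sets $B_l$ are disjoint, and $\|x_{B_l}\|_1\le|B_l|^{1/2}s_l$. Each support index in $A_j$ lies in some $B_l$ with $l\ge j$. Hence

$$\frac{\|x_{A_j}\|_1^2}{s_j^2}\le\Big(\sum_{l\ge j}2^{j-l}|B_l|^{1/2}\Big)^2\le2\sum_{l\ge j}2^{j-l}|B_l|.$$

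Summing over $j$ gives at most $4\sum_l|B_l|\le4k$. □

## 3. Main results

We use the following conditions.

**(C1)** The set $\mathbb C$ is closed and convex, $a^\dagger\in\mathbb C$, $y=Sa^\dagger$, and (1) holds with $0<\nu<L$.

**(C2)** $\mathbb C=\{a:\|a\|_1\le\|a^\dagger\|_1\}$, and the support $I$ of $a^\dagger$ has exactly $k\ge1$ elements.

**(C3)** There are $\alpha>0$, $q_0\in[0,1)$ and $\tau\ge1$ such that

$$\big|\sqrt\alpha\,\|Sx\|-\|x\|\big|\le q_0\|x\|+\tau\|x_{I^c}\|_1/\sqrt k,\qquad\forall x\in\mathbb R^n.$$

A method may know $k$, but it does not know $I$. Lemma 3 will show that (C1) and (C2) imply (C3). We list (C3) separately because it can hold with a smaller $q_0$ than that lemma gives.

### 3.1. The relaxed projection algorithm

The first algorithm takes a long projected step and then moves only a short way toward the result. A similar combination is used in the Frank–Wolfe type method of [13].

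> **Algorithm 3.1** (relaxed projection algorithm).
>
> **Initialization:** Take $\lambda>1/\nu$, $\zeta=2/(1+\lambda L)$, $a_0\in\mathbb C$ and $t=0$.
>
> **Step 1.** Compute $d_t=\mathrm{Proj}_{\mathbb C}(a_t-\lambda\mathcal G(a_t))$.
>
> **Step 2.** Compute $a_{t+1}=(1-\zeta)a_t+\zeta d_t$. Increase $t$ and return to Step 1.

**Theorem 1.** *Suppose that* (C1) *holds. Then Algorithm 3.1 satisfies*

$$\|a_t-a^\dagger\|\le\sqrt{\frac{\lambda L-1}{\lambda\nu-1}}\,\Big(\frac{\lambda L-1}{\lambda L+1}\Big)^t\|a_0-a^\dagger\|.$$

*For $\lambda=2/\nu$ it also satisfies $r(a_t)\le\sqrt2\,e^{-t/\kappa}r(a_0)$.*

*Proof.* All iterates lie in $\mathbb C$ because $\zeta\in(0,1)$. Put $B=\lambda S^\top S-\mathrm{Id}$ and $Q(x)=\langle Bx,x\rangle$. By (1),

$$(\lambda\nu-1)\|x\|^2\le Q(x)\le(\lambda L-1)\|x\|^2,\qquad\forall x\in\mathbb C-a^\dagger. \tag{4}$$

Let $x_t=a_t-a^\dagger$ and $v=d_t-a^\dagger$. Taking $u=a^\dagger$ in (2) gives $\langle Bx_t,v\rangle\le-\|v\|^2$. Therefore

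$$\begin{aligned}Q(x_{t+1})&=(1-\zeta)^2Q(x_t)+2\zeta(1-\zeta)\langle Bx_t,v\rangle+\zeta^2Q(v)\\&\le(1-\zeta)^2Q(x_t)+\zeta\big(\zeta(1+\lambda L)-2\big)\|v\|^2=(1-\zeta)^2Q(x_t).\end{aligned}$$

The first claim follows from (4). If $\lambda=2/\nu$, then $\lambda r(a_t)^2/2\le Q(x_t)\le\lambda r(a_t)^2$ and $1-\zeta=(2\kappa-1)/(2\kappa+1)\le e^{-1/\kappa}$. This gives the second claim. □

### 3.2. The double inertial algorithm

The next algorithm is the accelerated scheme of Auslender and Teboulle [14], written with two inertial points. We add restarts and a squared $\ell_1$ penalty outside the current guess of the support. Only $k$ and $L$ are needed to run it.

> **Algorithm 3.2** (restarted double inertial algorithm).
>
> **Initialization:** Take $u_0\in\mathbb C$ and $j=0$. Put $\alpha_t=(t+1)/(26L)$ and $\zeta_t=2/(t+2)$.
>
> **Step 1.** Stop if $r(u_j)=0$. Let $J$ index $k$ entries of $u_j$ of largest magnitude. Put $\varphi_j(a)=\|a_{J^c}\|_1^2/k$, $a_{-1}=a_0=(u_j)_J$ and $t=0$.
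>
> **Step 2.** Compute
> $$b_t=a_t+\tfrac{t-1}{t+2}(a_t-a_{t-1}),\qquad c_t=a_t+\tfrac{t-1}{2}(a_t-a_{t-1}).$$
>
> **Step 3.** Compute
> $$d_t=\operatorname*{argmin}_{d\in\mathbb C}\big\{\alpha_t\langle\mathcal G(b_t),d\rangle+\tfrac12\|d-c_t\|^2+2\varphi_j(d)\big\},\qquad a_{t+1}=(1-\zeta_t)a_t+\zeta_td_t.$$
>
> **Step 4.** If $r(a_{t+1})\le r(u_j)/2$, put $u_{j+1}=a_{t+1}$, increase $j$ and return to Step 1. Otherwise increase $t$ and return to Step 2.

The iterations with a fixed $j$ form *stage $j$*. By its optimality conditions, Step 3 is a soft thresholding with one level on $J$ and another on $J^c$.

**Lemma 3.** *Suppose that* (C1) *and* (C2) *hold. For $x\in\mathbb R^n$ and $\mu=\|x_{I^c}\|_1/\sqrt k$,*

$$\sqrt\nu\,\|x\|-2\sqrt L\,\mu\le\|Sx\|\le\sqrt L\,\|x\|+2\sqrt L\,\mu. \tag{5}$$

*Consequently,* (C3) *holds with $\alpha=4/(\sqrt L+\sqrt\nu)^2$, $q_0=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\tau=4$. Moreover, if $|J|\le k$, then*

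$$\|Sx\|^2\le13L\big(\|x\|^2+\|x_{J^c}\|_1^2/k\big). \tag{6}$$

*Proof.* Let $\sigma=\operatorname{sign}(a^\dagger)$. The cone of feasible directions at $a^\dagger$ is

$$K=\{x:\langle\sigma,x\rangle+\|x_{I^c}\|_1\le0\}. \tag{7}$$

By (1), $\sqrt\nu\|x\|\le\|Sx\|\le\sqrt L\|x\|$ on $K$. Replacing $x$ by $-x$ if necessary, assume that $\langle\sigma,x\rangle\le0$. Put $v=-\mu\sigma/\sqrt k$. Both $v$ and $x+v$ lie in $K$, and $\|v\|=\mu$. The triangle inequality now gives (5).

Multiplying (5) by $\sqrt\alpha$ gives (C3). Finally, $\mu\le\|x\|+\|x_{J^c}\|_1/\sqrt k$, so $\|Sx\|\le\sqrt L\,(3\|x\|+2\|x_{J^c}\|_1/\sqrt k)$. The Cauchy–Schwarz inequality gives (6). □

**Lemma 4.** *Suppose that* (C1) *and* (C2) *hold. In stage $j$ of Algorithm 3.2, for $t\ge1$,*

$$r(a_t)^2\le r(a^\dagger)^2+\frac{52L}{t^2}\Big(\|a_0-a^\dagger\|^2+4t\,\varphi_j(a^\dagger)\Big).$$

The term $r(a^\dagger)$ is zero. We keep it for Remark 1.

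*Proof.* Let $f=r^2/2$, so that $\nabla f=\mathcal G$, and let $A_t=t(t+1)/(52L)$. Direct substitution gives

$$A_{t+1}=A_t+\alpha_t,\qquad\zeta_t=\alpha_t/A_{t+1},\qquad A_{t+1}\zeta_t^2\le1/(13L),$$

$$c_0=a_0,\qquad c_{t+1}=d_t,\qquad a_{t+1}-b_t=\zeta_t(c_{t+1}-c_t).$$

Let $\ell(a)=f(b_t)+\langle\mathcal G(b_t),a-b_t\rangle$. Then $\ell\le f$, and

$$f(a_{t+1})=(1-\zeta_t)\ell(a_t)+\zeta_t\ell(c_{t+1})+\tfrac12\zeta_t^2\|S(c_{t+1}-c_t)\|^2.$$

Put $F_t=A_t(f(a_t)-f(a^\dagger))$. Multiplying by $A_{t+1}$ and using (6), we obtain

$$F_{t+1}\le F_t+\alpha_t\langle\mathcal G(b_t),c_{t+1}-a^\dagger\rangle+\tfrac12\|c_{t+1}-c_t\|^2+\tfrac12\varphi_j(c_{t+1}-c_t). \tag{8}$$

The last term is at most $\varphi_j(c_{t+1})+\varphi_j(c_t)$, because $\varphi_j$ is the square of a seminorm. The objective in Step 3 is 1-strongly convex, so

$$\begin{aligned}&\alpha_t\langle\mathcal G(b_t),c_{t+1}-a^\dagger\rangle+\tfrac12\|c_{t+1}-c_t\|^2+2\varphi_j(c_{t+1})\\&\qquad\le\tfrac12\|c_t-a^\dagger\|^2-\tfrac12\|c_{t+1}-a^\dagger\|^2+2\varphi_j(a^\dagger).\end{aligned}$$

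Hence $F_t+\frac12\|c_t-a^\dagger\|^2+\varphi_j(c_t)$ increases by at most $2\varphi_j(a^\dagger)$ per iteration. Its initial value is $\frac12\|a_0-a^\dagger\|^2$. The claim follows from $A_t\ge t^2/(52L)$. □

**Theorem 2.** *Suppose that* (C1) *and* (C2) *hold. Then Algorithm 3.2 finds an $\varepsilon$-solution within $O(\kappa+\sqrt\kappa\ln(1/\varepsilon))$ evaluations, with an absolute implied constant.*

*Proof.* Put $s_j=2r(u_j)/\sqrt\nu$, so that $s_{j+1}\le s_j/2$. The point $a_0$ of stage $j$ is a best $k$-sparse approximation of $u_j$. Thus

$$\|a^\dagger_{J^c}\|\le\|a_0-a^\dagger\|\le2\|u_j-a^\dagger\|\le s_j.$$

By Lemma 2, the numbers $\beta_j:=\varphi_j(a^\dagger)/s_j^2$ satisfy

$$\sum_j\beta_j\le4. \tag{9}$$

Lemma 4 gives $r(a_t)^2\le208\kappa\,(t^{-2}+4\beta_j/t)\,r(u_j)^2$. The right side is at most $r(u_j)^2/4$ once $t\ge\max\{41\sqrt\kappa,\,6656\kappa\beta_j\}$. By (9), the first $N$ stages therefore take at most $42\sqrt\kappa\,N+26624\kappa$ iterations, each with two evaluations.

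By (1), $u_N$ is an $\varepsilon$-solution for $N=\lceil\log_2(\sqrt\kappa/\varepsilon)\rceil$. Since $\sqrt\kappa\ln\kappa=O(\kappa)$, the result follows. □

Two variants follow from the same argument. The first uses an $\ell_p$ distance with restarts, a known device in sparse problems [16,17].

**Theorem 3.** *Suppose that* (C1) *holds.*

(i) *Suppose that* (C2) *holds and $n\ge3$. Put $p=1+1/\ln n$, and let $D_h$ be the Bregman distance of*

$$h(a)=\tfrac12\|a\|^2+\frac{e^2\ln n}{2k}\|a_{J^c}\|_p^2.$$

*Replace $\frac12\|d-c_t\|^2+2\varphi_j(d)$ in Step 3 by $D_h(d,c_t)$. Then an $\varepsilon$-solution is found within $O(\sqrt\kappa\ln(n\kappa/\varepsilon))$ evaluations.*

(ii) *Let $a^\dagger$ be a matrix of rank $k\ge1$, let $\|\cdot\|$ be the Frobenius norm, and let $\mathbb C$ be the nuclear norm ball of radius $\|a^\dagger\|_*$. In Step 1, let $a_0$ be a best rank-$k$ approximation of $u_j$ and put $\varphi_j(a)=\|PaQ\|_*^2/k$, where $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $a_0$. Use $\alpha_t=(t+1)/(38L)$. Then the conclusion of Theorem 2 holds.*

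*Proof.* (i) The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [15, Chapter 5], and $\|x\|_1\le e\|x\|_p$. Hence the last two terms of (8) sum to at most $D_h(c_{t+1},c_t)$. Optimality in Step 3 then shows that $F_t+D_h(a^\dagger,c_t)$ is nonincreasing.

Since $(a_0)_{J^c}=0$, we have $D_h(a^\dagger,a_0)\le\frac12s_j^2(1+e^2\beta_j\ln n)$. Stage $j$ therefore has length $O(\sqrt\kappa\,(1+\beta_j\ln n))$. Sum over $j$ using (9).

(ii) Let $a^\dagger=\sum_{i\le k}\lambda_i\xi_i\eta_i^\top$ be a singular value decomposition and put $\sigma=\sum_i\xi_i\eta_i^\top$. The closed cone of feasible directions is $\{x:\langle\sigma,x\rangle+\|x_\perp\|_*\le0\}$, where $x_\perp$ is the compression of $x$ to the complements of the singular spaces of $a^\dagger$. So (5) holds with $\mu=\|x_\perp\|_*/\sqrt k$. Since $x-PxQ$ has rank at most $2k$,

$$\|x_\perp\|_*\le\|x\|_*\le\sqrt{2k}\,\|x\|+\|PxQ\|_*.$$

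It follows that $\|Sx\|^2\le19L(\|x\|^2+\varphi_j(x))$. Thus Lemma 4 holds with $76L$ in place of $52L$, and it remains to bound $\sum_j\beta_j$.

As before, $\|a_0-a^\dagger\|\le s_j$. Put $w_i=\|P\xi_i\|\,\|Q\eta_i\|\in[0,1]$. Then

$$\|Pa^\dagger Q\|_*\le\sum_iw_i\lambda_i,\qquad\sum_iw_i\lambda_i^2\le\|Pa^\dagger\|\,\|a^\dagger Q\|\le s_j^2.$$

Under these constraints on $w$, the sum $\sum_iw_i\lambda_i$ is maximal at a vertex, which has at most one fractional entry. Hence, for some set $A_j$ with $\|\lambda_{A_j}\|\le s_j$,

$$\|Pa^\dagger Q\|_*\le\|\lambda_{A_j}\|_1+\max_i\min\{\lambda_i,\,s_j^2/\lambda_i\}.$$

For each $i$, two geometric series give $\sum_j\min\{\lambda_i/s_j,\,s_j/\lambda_i\}^2\le8/3$. Together with Lemma 2, this yields $\sum_j\beta_j\le2(4+8/3)<14$. □

**Remark 1.** Suppose that $y=Sa^\dagger+e$ and that (1) and (C2) hold. Lemma 4 is unchanged. As long as $r(u_j)\ge4\|e\|$, the proof of Theorem 2 applies with $s_j=\frac52r(u_j)/\sqrt\nu$. Thus, within $O(\kappa+\sqrt\kappa\,N)$ evaluations, Algorithm 3.2 either halves the residual $N$ times or reaches a point within $5\|e\|/\sqrt\nu$ of $a^\dagger$.

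### 3.3. The safeguarded inertial algorithm

To obtain the sharp factor, we run Polyak's inertial method [18] on a set that allows very little mass outside the current guess of the support. This set may fail to contain $a^\dagger$. Lemma 2 will show that this happens only a bounded number of times.

> **Algorithm 3.3** (safeguarded inertial algorithm).
>
> **Initialization:** Take $u_0\in\mathbb C$, $q\in(q_0,1)$ and $j=0$. Put
> $$\omega=(q-q_0)/3,\qquad\psi=q-\omega,\qquad\eta=\omega/\tau,\qquad D=1+1/\eta.$$
> Let $N$ be the least positive integer for which $\gamma:=7D\sqrt\kappa\,\psi^N/\omega\le\min\{1/2,\,q^{N+1}\}$. Put $\theta=\eta\psi^N/4$.
>
> **Step 1.** Stop if $r(u_j)=0$. Put $s_j=r(u_j)/\sqrt\nu$ and
> $$J=\{i:|(u_j)_i|>s_j/(\eta\sqrt k)\},\qquad X_j=\{a:\|a_{J^c}\|_1\le\theta s_j\sqrt k\}.$$
>
> **Step 2.** Starting from $a_{-1}=a_0=(u_j)_J$, compute
> $$a_{t+1}=\mathrm{Proj}_{X_j}\big(a_t+\psi^2(a_t-a_{t-1})-\alpha\mathcal G(a_t)\big),\qquad t=0,\dots,N-1.$$
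>
> **Step 3.** Compute $\hat u=\mathrm{Proj}_{\mathbb C}(a_N)$. If $r(\hat u)\le\gamma r(u_j)$, put $u_{j+1}=\hat u$. Otherwise run Algorithm 3.1 from $u_j$ with $\lambda=2/\nu$, and let $u_{j+1}$ be its first iterate with residual at most $\gamma r(u_j)$. Increase $j$ and return to Step 1.

**Lemma 5.** *Suppose that* (C1)–(C3) *hold. In every stage, $\|a^\dagger_{J^c}\|\le\|a_0-a^\dagger\|\le Ds_j$. If $a^\dagger\in X_j$, then $r(\hat u)\le\gamma r(u_j)$.*

*Proof.* Write $s=s_j$ and $x_t=a_t-a^\dagger$. Since $\|u_j-a^\dagger\|\le s$, we have $|J\setminus I|\le\eta^2k$. Also $\|(u_j)_{I\setminus J}\|\le s/\eta$. The first claim follows from

$$x_0=(u_j-a^\dagger)_{I\cup J}-(u_j)_{I\setminus J}.$$

Put $\xi=4\tau\theta s=\omega\psi^Ns$. Every vector $v$ satisfies $\|v_{I^c}\|_1\le\eta\sqrt k\|v\|+\|v_{J^c}\|_1$. So (C3) gives

$$\big|\sqrt\alpha\,\|Sv\|-\|v\|\big|\le(\psi-\omega)\|v\|+\xi\qquad\text{whenever }\|v_{J^c}\|_1\le4\theta s\sqrt k. \tag{10}$$

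Now let $a^\dagger\in X_j$. Put $M=(1+\psi^2)\mathrm{Id}-\alpha S^\top S$ and consider the weighted leapfrog energy

$$E_t=\|x_t\|^2+\psi^2\|x_{t-1}\|^2-\langle x_t,Mx_{t-1}\rangle.$$

The point projected in Step 2 is $a^\dagger+Mx_t-\psi^2x_{t-1}$, and $a^\dagger+\psi^2x_{t-1}\in X_j$ by convexity. Hence (2) gives

$$E_{t+1}-\psi^2E_t=\langle x_{t+1}-\psi^2x_{t-1},\ x_{t+1}+\psi^2x_{t-1}-Mx_t\rangle\le0.$$

By (10), $E_0=\alpha\|Sx_0\|^2\le9D^2s^2$. Thus $E_N\le9D^2\psi^{2N}s^2$.

To bound $E_N$ from below, put $v_\pm=x_N\pm\psi x_{N-1}$. Polarization gives

$$4\psi E_N=\big[\alpha\|Sv_+\|^2-(1-\psi)^2\|v_+\|^2\big]+\big[(1+\psi)^2\|v_-\|^2-\alpha\|Sv_-\|^2\big].$$

Inequality (10) applies to both $v_+$ and $v_-$. It shows that each bracket is at least

$$\omega^2\|v_\pm\|^2-4\xi\|v_\pm\|-\xi^2\ge\tfrac12\omega^2\|v_\pm\|^2-9\xi^2/\omega^2.$$

Since $\|v_+\|^2+\|v_-\|^2\ge2\|x_N\|^2$ and $D\ge4$, we conclude that

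$$\omega^2\|x_N\|^2\le(36D^2+18)\psi^{2N}s^2\le49D^2\psi^{2N}s^2.$$

Finally, $r(\hat u)\le\sqrt L\,\|\hat u-a^\dagger\|\le\sqrt L\,\|x_N\|\le\gamma r(u_j)$. □

**Theorem 4.** *Suppose that* (C1)–(C3) *hold and $q\in(q_0,1)$. Then Algorithm 3.3 finds an $\varepsilon$-solution within the number of evaluations in* (3), *where $T_0$ depends only on $\kappa$, $\tau$ and $q-q_0$.*

*Proof.* Every stage gives $s_{j+1}\le\gamma s_j\le s_j/2$. Call stage $j$ *bad* if $a^\dagger\notin X_j$. In a bad stage, $\|a^\dagger_{J^c}\|_1^2/(Ds_j)^2>\theta^2k/D^2$. By Lemmas 2 and 5, there are at most $4D^2/\theta^2$ bad stages.

By Lemma 5, only bad stages call Algorithm 3.1. By Theorem 1, each call costs at most $\lceil\kappa\ln(2/\gamma)\rceil$ evaluations. Apart from these calls, a stage costs $N+1$ evaluations.

The point $u_j$ is an $\varepsilon$-solution once $\gamma^j\le\varepsilon/\sqrt\kappa$. By the choice of $N$, this takes at most

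$$1+\log_2\sqrt\kappa+\frac{\ln(1/\varepsilon)}{(N+1)\ln(1/q)}$$

stages. So (3) holds with

$$T_0=1+(N+1)(1+\log_2\sqrt\kappa)+4D^2\theta^{-2}\lceil\kappa\ln(2/\gamma)\rceil.$$

Since $2\omega\le\psi\le\psi/q\le1-\omega$ and $q\ge3\omega$, the numbers $N$, $1/\theta$ and $1/\gamma$ are bounded in terms of $\kappa$, $\tau$ and $\omega$. □

### 3.4. Lower bounds and optimality

We use a resisting oracle in the manner of Nemirovsky and Yudin [19]; see also [20] for problems on a simplex. The usual argument hides the solution by a rotation. That is not available here, since the method knows $\mathbb C$. We hide the solution in a tree and use small shears instead.

Fix integers $H,B\ge2$. The *nodes* are the words of length $1,\dots,H$ over $\{1,\dots,B\}$, and the *leaves* are the words of length $H$. Write $w|t$ for the prefix of $w$ of length $t$. Suppose that each node $v$ has an index set $N_v$, contained in the sets of its prefixes, and that distinct nodes of equal length have disjoint sets.

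**Lemma 6.** *For each leaf $w$, let $f^w(x)=\frac12\|S^w(x-a^w)\|^2$. Assume the following.*

(a) *The vector $a^w$ vanishes on $N_v$ unless $v$ is a prefix of $w$.*

(b) *If $t<H$ and $x$ vanishes on $N_{w|t}$, then $f^w(x)$ and $\nabla f^w(x)$ depend on $w$ only through $w|t$, and $\nabla f^w(x)$ vanishes on $N_{w|(t+1)}$.*

*Let $p\in\{1,2\}$. For every deterministic method making $H-1$ evaluations, there are a leaf $w$ and a matrix $\Phi$ with*

$$\Phi a^w=a^w,\qquad\|\Phi-\mathrm{Id}\|_{p\to p}\le\epsilon_B:=\big(1+(B-1)^{-1/p}\big)^H-1,$$

*such that the output $\hat a$ on the instance $S=S^w\Phi$, $a^\dagger=a^w$ satisfies $(\Phi\hat a)_{N_w}=0$.*

*Proof.* Denote the queries by $x_1,\dots,x_{H-1}$ and the output by $x_H$. Start with $\Psi_0=\mathrm{Id}$. When $x_t$ is announced, put $\tilde x=\Psi_{t-1}x_t$. Among the $B$ children of $w|(t-1)$, choose as $w|t$ one on whose index set $\tilde x$ has the smallest $\ell_p$ norm. Let $U_t$ be the union of the index sets of the other children, and let $v_t=\tilde x_{N_{w|t}}$. Then

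$$\|v_t\|_p\le(B-1)^{-1/p}\|\tilde x_{U_t}\|_p.$$

If $v_t=0$, put $\phi_t=0$. Otherwise choose $\phi_t$ supported on $U_t$, with $\langle\phi_t,\tilde x\rangle=1$ and dual norm $1/\|\tilde x_{U_t}\|_p$. Put

$$\Phi_t=\mathrm{Id}-v_t\phi_t^\top,\qquad\Psi_t=\Phi_t\Psi_{t-1}.$$

Then $\Psi_tx_t$ vanishes on $N_{w|t}$. For $t<H$, answer with the residual $\sqrt{2f^w(\Psi_tx_t)}$ and the operator value $\Psi_t^\top\nabla f^w(\Psi_tx_t)$. By (b), both are already determined.

Let $\Phi=\Psi_H$. The norm bound follows from $\|\Phi_t-\mathrm{Id}\|_{p\to p}\le(B-1)^{-1/p}$. By (a), every $\Phi_t$ fixes $a^w$.

It remains to check consistency. Let $s>t$. Since $U_s\subset N_{w|t}$, the matrix $\Phi_s$ fixes $\Psi_tx_t$, so $\Phi x_t=\Psi_tx_t$. Since $v_s$ is supported in $N_{w|(t+1)}$, assumption (b) shows that $\Phi_s^\top$ fixes $\nabla f^w(\Psi_tx_t)$. Hence all answers are those of $f^w\circ\Phi$. □

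**Theorem 5.** *Let $0<\nu<L$ and let $T\ge1$ be an integer. In each case below there is a set $\mathbb C\ni0$ such that every deterministic method making at most $T$ evaluations has, on some instance of the stated kind, an output $\hat a$ with the stated error.*

(i) *If $0<q<(\kappa-1)/(\kappa+1)$, then $\mathbb C$ is a polytope,* (C1) *holds, and $\|\hat a-a^\dagger\|\ge q^T\|a^\dagger\|$.*

(ii) *If $0<q<(\sqrt\kappa-1)/(\sqrt\kappa+1)$, then* (C1) *and* (C2) *hold with $k=T+1$, and $\|\hat a-a^\dagger\|\ge q^T\|a^\dagger\|$.*

(iii) *If $88(T+2)\le\kappa$, then* (C1) *and* (C2) *hold with $k=1$, and $\|\hat a-a^\dagger\|\ge\frac25\|a^\dagger\|$.*

*Proof.* Take $H=T+1$. Since $S$ can be rescaled, it suffices to obtain (1) with fixed constants whose ratio is at most $\kappa$.

*Proof of* (i) *and* (ii). Choose $z>q$ below the stated threshold and put $\chi=(1+z)/(1-z)$. Then $\chi<\kappa$ in case (i), and $\chi^2<\kappa$ in case (ii).

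Index the coordinates by the nodes, and let $N_v$ consist of $v$ and its descendants. Put $\pi_t=z^{t-1}\sqrt{1-z^2}$ for $t<H$, and $\pi_H=z^{H-1}$. For a leaf $w$, define

$$g_t=z^{1-t}\sum_{s\ge t}\pi_se_{w|s},\qquad a^w=g_1,$$

where the $e_v$ are the coordinate vectors. Then $\langle g_s,g_t\rangle=z^{|s-t|}$. This Gram matrix is a section of the Toeplitz operator with symbol $(1-z^2)/|1-ze^{i\phi}|^2$, so its eigenvalues lie in $[1/\chi,\chi]$.

Write each vector uniquely as $x=\sum_t\ell_tg_t+x_{\rm off}$, where $x_{\rm off}$ vanishes on the prefixes of $w$. Define $S^wx=(\ell,x_{\rm off})$. Then

$$\chi^{-1}\|x\|^2\le\|S^wx\|^2\le\chi\|x\|^2,\qquad\forall x. \tag{11}$$

For a point $a$, put $\xi_0=1$ and $\xi_t=a_{w|t}/\pi_t$. The coefficients of $a^w-a$ are $\ell_t=z^{t-1}(\xi_{t-1}-\xi_t)$. Therefore

$$2f^w(a)=\sum_{t=1}^Hz^{2t-2}(\xi_{t-1}-\xi_t)^2+\|a_{\rm off}\|^2.$$

If $a$ vanishes on $N_{w|t}$, then $\xi_s=0$ for all $s\ge t$, and this formula gives (b). Assumption (a) is clear.

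Apply Lemma 6 with $p=2$. The $w$-th entry of $a^w$ is $z^T$, and $\|a^w\|=1$. For large $B$ we get

$$\|\hat a-a^w\|\ge\frac{\|\Phi\hat a-a^w\|}{1+\epsilon_B}\ge\frac{z^T}{1+\epsilon_B}\ge q^T.$$

Replacing $S^w$ by $S^w\Phi$ changes $\|S^wx\|$ by at most $\sqrt\chi\,\epsilon_B\|x\|$. So for large $B$ it suffices to verify (1) for $S^w$ with a ratio strictly below $\kappa$.

In case (ii), let $\mathbb C$ be the $\ell_1$ ball of radius $\sum_t\pi_t$. Then (C2) holds, and (11) gives the ratio $\chi^2$.

In case (i), let $\mathbb C$ be the convex hull of $0$ and all the vectors $a^{w'}$. The inequalities $1\ge\xi_1\ge\dots\ge\xi_H$ hold at each of these points, and hence on $\mathbb C$. Thus the coefficients of $a^w-a$ are nonnegative for $a\in\mathbb C$, and $\sum_{s,t}\ell_s\ell_tz^{|s-t|}\ge\|\ell\|^2$. On $\mathbb C-a^w$, the upper constant in (11) therefore improves to $1$, which gives the ratio $\chi$.

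*Proof of* (iii). Index the coordinates by the leaves and let $\mathbb C$ be the unit $\ell_1$ ball. Let $N_v$ be the set of leaves with prefix $v$, and let $N_{w|0}$ be the set of all leaves. Put $a^w=e_w$ and

$$(S^wx)_t=\sum_{i\in N_{w|(t-1)}\setminus N_{w|t}}x_i,\qquad t=1,\dots,H.$$

Then $S^wa^w=0$. If $x$ vanishes on $N_{w|t}$, all entries of $S^wx$ after the $t$-th vanish. So (a) and (b) hold.

We use the matrix $Sx=(\sum_ix_i,\ S^w\Phi x)$. Its first row contributes the known term $(\sum_ia_i-1)^2$ to $r(a)^2$, so a method for $S$ is also a method for $S^w\Phi$. We may assume that $\hat a\in\mathbb C$, since projection does not increase the error. Apply Lemma 6 with $p=1$ and $\epsilon_B\le1/4$.

Let $x\in\mathbb C-e_w$ and put $\mu=-x_w$. Then $\sum_{i\ne w}|x_i|\le\mu$. Hence $\mu\le\|x\|\le\sqrt2\,\mu$ and $\|x\|_1\le2\mu$, and so

$$\|Sx\|^2\le(2\mu)^2+(5\mu/2)^2\le11\|x\|^2.$$

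On the other hand,

$$\sqrt{H+1}\,\|Sx\|\ge\Big|\sum_ix_i-\sum_{i\ne w}(\Phi x)_i\Big|\ge\mu-\epsilon_B\|x\|_1\ge\mu/2.$$

Thus $\|Sx\|^2\ge\|x\|^2/(8(T+2))$, and (1) holds with ratio $88(T+2)$. Finally, $(\Phi\hat a)_w=0$ gives $\|\hat a-e_w\|_1\ge4/5$. Since $\|x\|\ge\|x\|_1/2$ on $\mathbb C-e_w$, we obtain $\|\hat a-e_w\|\ge2/5$. □

We can now answer the question of the introduction.

**Theorem 6.** *Let $\kappa>1$, and consider deterministic methods on problems of arbitrary dimension.*

(i) *Under* (C1), *the optimal factor is $(\kappa-1)/(\kappa+1)$.*

(ii) *Under* (C1) *and* (C2), *the optimal factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

(iii) *Under* (C1) *and* (C2), *for $\kappa\ge2$ and $\varepsilon\le1/3$, the optimal worst-case number of evaluations for an $\varepsilon$-solution is $\Theta(\kappa+\sqrt\kappa\ln(1/\varepsilon))$.*

*Proof.* The upper bound in (i) is Theorem 1 with $\lambda\downarrow1/\nu$. The upper bound in (ii) is Theorem 4 with the constants of Lemma 3. The lower bounds follow from Theorem 5(i) and (ii) with $u_0=0$ and $T\to\infty$.

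The upper bound in (iii) is Theorem 2. Conversely, suppose that $T$ evaluations suffice. Clearly $T\ge1$. Theorem 5(iii) gives $T>\kappa/88-2$, and hence $T\ge\kappa/264$. Theorem 5(ii) gives

$$T\ge\ln(1/\varepsilon)\Big/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac{\sqrt\kappa-1}{2}\ln(1/\varepsilon).$$

Together these prove the lower bound in (iii). □

**Remark 2.** The results have the following limitations.

(i) The lower bounds concern deterministic methods and use very large dimensions. For unconstrained linear systems, lower bounds against randomized methods are known [21].

(ii) The constants, especially $T_0$ in Theorem 4, are large. We make no claim about performance at the problem sizes tested in [1].

(iii) The accelerated algorithms use the exact radius and sparsity (or rank). Noise is covered only by Remark 1.

## 4. Application to signal processing

We apply Theorem 4 to the noiseless version of the model in [1, Example 1].

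**Example 1.** Let $S$ have independent $N(0,1/m)$ entries. Fix a support $I$ of size $k\ge1$ and a sign vector $\sigma$ on it, and let $K$ be the cone (7). Its statistical dimension is $\delta=\mathbb E\|\mathrm{Proj}_K(g)\|^2$. The probability that $a^\dagger$ is the only solution of (VI) passes from near 0 to near 1 as $m$ crosses $\delta$ [7].

**Theorem 7.** *For every $\vartheta\in(0,1/2)$ there are $c,T_0>0$, depending only on $\vartheta$, with the following property. If $\sqrt{\delta/m}\le1-2\vartheta$, then with probability at least $1-4e^{-cm}$, Algorithm 3.3 satisfies* (3) *with*

$$q=\sqrt{k/m}+\vartheta.$$

*This holds simultaneously for all signals with support $I$ and signs $\sigma$, with $\mathbb C$ as in* (C2), *for all starting points in $\mathbb C$ and all $\varepsilon\in(0,1)$. The parameters of the algorithm depend only on $\vartheta$, $k$ and $m$.*

*Proof.* By decreasing $c$, we may assume that $m$ is large in terms of $\vartheta$. Below, $c_1$ and $c_2$ are absolute constants.

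The cone $K$ contains a half-space of $\mathbb R^I$, so $\delta\ge k-1/2$. In particular $q<1$. If $n\ge2k$, choose $k$ disjoint groups of $\lfloor n/k\rfloor-1$ indices in $I^c$. Then $K$ contains $v-\sigma$ whenever $v$ has one entry $\pm1$ in each group and no other nonzero entry. Hence

$$\sqrt\delta\ge\sqrt{k/2}\ \mathbb E\max_{i\le\lfloor n/k\rfloor-1}|g_i|.$$

The two estimates give $k\ln(en/k)\le c_1\delta\le c_1m$ for all $n\ge k$.

Apply Lemma 1 with $u=\vartheta/8$ to the unit vectors of $K$, whose width is at most $\sqrt\delta$. This gives (C1) with $\nu=\vartheta^2$ and $L=4$.

Next, for $\varrho\in(0,1)$, let $W=\{x:\|x\|=1,\ \|x_{I^c}\|_1\le\varrho\sqrt k\}$. For $0<l\le n$, the set $\{x:\|x\|\le1,\ \|x\|_1\le\sqrt l\}$ has width at most $c_2\sqrt{l\ln(en/l)}$. For $l\ge1$ this is [22, Lemma 2.3], and for $l<1$ it follows from $\mathbb E\|g\|_\infty\le\sqrt{2\ln(2n)}$. Taking $l=\varrho^2k$, we obtain

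$$w(W)\le\sqrt k+c_2\varrho\sqrt{c_1m\,(1+2\ln(1/\varrho))}\le\sqrt k+\vartheta\sqrt m/4$$

for a small enough $\varrho=\varrho(\vartheta)$. A second application of Lemma 1 with $u=\vartheta/8$ gives

$$\big|\|Sx\|-\|x\|\big|\le q_0\|x\|,\qquad q_0:=\sqrt{k/m}+\vartheta/2,$$

whenever $\mu:=\|x_{I^c}\|_1/\sqrt k\le\varrho\|x\|$. For every other $x$, we have $\|x\|<\mu/\varrho$, and (5) gives $\big|\|Sx\|-\|x\|\big|\le(4+2/\varrho)\mu$.

Thus (C3) holds with $\alpha=1$ and $\tau=4+2/\varrho$. The two events used depend on the signal only through $I$ and $\sigma$. The numbers $\kappa$, $\tau$ and $q-q_0$ depend only on $\vartheta$, so Theorem 4 completes the proof. □

**Remark 3.** The $k$ columns on the support have extreme singular values close to $1\pm\sqrt{k/m}$. So $\sqrt{k/m}$ is the classical conjugate gradient factor when the support is known in advance. Theorem 7 reaches it up to $\vartheta$ with no lower bound on the nonzero entries of the signal. Closeness to the phase transition costs a larger additive term $T_0$, but does not drive the convergence factor to 1 unless $k/m$ also tends to 1.

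## 5. Conclusions

We determined the optimal dimension-free rates of deterministic methods for exact signal recovery under a restricted condition number. On general convex sets, no inertial or other deterministic scheme improves the factor approached by a relaxed projection step. On the $\ell_1$ ball with known sparsity, inertia gives the full square-root acceleration after an additive cost, and the optimal complexity is $\Theta(\kappa+\sqrt\kappa\ln(1/\varepsilon))$. For Gaussian measurements at a fixed margin above the phase transition, the convergence factor approaches that of the problem with known support.

Several questions remain open. Theorem 3(i) shows that the additive term can be reduced when $n$ is moderate, but its sharp dependence on $n$ is unknown. It would also be useful to attain the sharp factor with a small $T_0$ and without knowing $k$, and to treat randomized methods and the exact solution of the noisy problem.
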